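# Sketching the partially functional linear model: minimax rates for the scalar coefficients under a bit budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for the high dimensional partially functional linear model replace the kernel matrix of the curves by a sketch. Its size, the statistical dimension, is borrowed from kernel regression. We determine the size that the scalar coefficients require. A sketch here is any $N$-bit summary of the curves, formed without the responses, using a random seed that is not charged. For sub-Gaussian designs with eigenvalue decay $\ell^{-2r}$, $r>1/2$, and under growth conditions on the dimension $p$ and the sparsity $p_0$, we find the minimax rate in probability over all sketches and all estimators, up to constants. The rate depends on the smoothness $\beta\in[0,r]$ of the regression of the scalar covariates on the curve; our upper bound excludes $\beta=1/2$. If $\beta>1/2$, one bit per curve gives the full-data rate $p_0\log p/n$, whereas data-independent linear sketches need polynomially many rows. If $\beta<1/2$, the number of bits needed per curve can exceed the statistical dimension by a power of $n$.

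## 1. Introduction

The partially functional linear model (PFLM) relates a response to a random curve $X$ and a vector $\mathbf Z\in\mathbb R^p$ through
$$Y=\langle X,f^*\rangle_{\mathcal L_2}+\mathbf Z^T\gamma^*+\varepsilon .\tag{1.1}$$
The slope $f^*$ lies in a reproducing kernel Hilbert space $\mathcal H_K$, and $\gamma^*$ has at most $p_0$ nonzero entries. The error $\varepsilon\sim N(0,1)$ is independent of $(X,\mathbf Z)$.

Lv, He and Wang (2021) show that a kernel estimator recovers $\gamma^*$ from $n$ observations at the sparse rate $p_0\log p/n$. To avoid storing the $n\times n$ kernel matrix $\mathbb K^c$, they replace it by a random sketch $\mathbb S\mathbb K^c$. Since $\mathbb K^c$ does not involve $\mathbf Z$, they take the number of rows from kernel regression, namely the statistical dimension $d_n\asymp n^{1/(2r+1)}$. They support this choice by simulation.

This leaves open how much must be kept of the curves in order to adjust for them. The same question arises whenever curves or images are summarized once and then used as controls in later regressions. We answer it by optimizing over both the summary and the estimator.

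### 1.1 Our Contributions

There are three contributions. They hold under the conditions of Section 3, which describe a sub-Gaussian design in which $\mathbb E[\mathbf Z\mid X]$ has smoothness $\beta$.

The first is a polynomial-time sketch and estimator (Theorem 1). For $\beta\ne1/2$ and a budget of $N$ bits, the squared error is of order at most
$$\frac{p_0\log p}{n\wedge N}+\max_{d\ge1}\min\Big\{\frac{q_d\wedge1}{d^{2r}},\ \frac{d\,q_d\log(1+d/q_d)}{N}\Big\},\qquad q_d=p_0d^{-2\beta}.\tag{1.2}$$
For $\beta>1/2$ the second term is at most of the order of the first, so $N=n$ bits give the full-data rate. This covers $\beta=r$, the smoothness assumed by Lv, He and Wang.

The second is a matching lower bound for every sketch and every estimator (Theorem 2). For $N\ge n$ it holds even if the sketch may use all the scalar covariates. It shows that $d_n$ bits per curve can be too few by a power of $n$ when $\beta$ is small.

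The third is a separation from linear sketches (Theorem 3). Let $\mathbb S$ be independent of the data, as the Gaussian, orthogonal and sub-sampling sketches are. Then no estimator based on $\mathbb S\mathbb K^c$ attains the full-data rate with $n^{o(1)}$ rows, even when $\beta=r$ and the entries are stored exactly.

### 1.2 Related Work

Kernel methods for functional linear regression were analyzed by Cai and Yuan (2012). Sparse partial linear models were studied by Müller and van de Geer (2015), Kong et al. (2016) and Yu, Levine and Cheng (2019), all with the full data.

The statistical dimension, or the related effective dimension, is the usual size of a kernel approximation (Yang, Pilanci and Wainwright, 2017; Musco and Musco, 2017; Wang and Wang, 2026). Lower bounds are known for the entries read by kernel ridge regression (Fernández, Woodruff and Yasuda, 2019) and for the memory of one-pass smoothers (Quan and Lin, 2022). In these works the function is the target, whereas here it is a nuisance.

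Inference when one group of variables is compressed goes back to Ahlswede and Csiszár (1986) and Zhang and Berger (1988). The results closest to ours concern estimating one correlation (Hadar et al., 2019) and testing a vector of correlations (Sahasranand and Tyagi, 2021). The information argument in Theorem 2 belongs to that line of work.

Our sketch combines several known devices:

- random probes (Hutchinson, 1990);
- signs of Gaussian projections (Charikar, 2002; Plan and Vershynin, 2013; Zandieh, Daliri and Han, 2024);
- a multilevel allocation of the budget (Giles, 2008).

Andoni et al. (2016) study sketches of quadratic forms that need only be accurate for each fixed query, as ours is. Our estimator is a Dantzig selector (Candès and Tao, 2007) with an unbiased but indefinite Gram matrix, as in Loh and Wainwright (2012).

### 1.3 Paper Organization

Section 2 defines the problem and the method, and Section 3 states the bounds. Section 4 derives the required sketch size and treats linear sketches. Section 5 concludes. The theorems are proved in Appendix A, using the lemmas in Appendix B.

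## 2. Problem Statement and Proposed Method

### 2.1 Notation

Let $\mathbf y\in\mathbb R^n$ and $\mathbb Z\in\mathbb R^{n\times p}$ collect the responses and scalar covariates of $n$ independent observations. Put $t=p_0\log p$. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal U$ for the set of $p_0$-sparse unit vectors in $\mathbb R^p$. For a vector $x$ and a matrix $R$, let
$$\|x\|_{\mathcal U}=\sup_{v\in\mathcal U}v^Tx,\qquad \|R\|_{\mathcal U}=\sup_{v,v'\in\mathcal U}|v^TRv'|.$$
Let $\|\zeta\|_{\psi_2}=\inf\{\sigma:\mathbb Ee^{\zeta^2/\sigma^2}\le2\}$. A random vector $\zeta$ is $\sigma$-sub-Gaussian if $\|u^T\zeta\|_{\psi_2}\le\sigma\|u\|$ for all $u$. Constants in $\lesssim$ and $\asymp$ depend only on the quantities $r,\beta,M,c_0$ of Section 3.

With $q_d=p_0d^{-2\beta}$ for real $d\ge1$, define
$$\mathcal B(d)=(q_d\wedge1)d^{-2r},\qquad \mathcal V(d)=d\,q_d\log(1+d/q_d),\qquad \mathcal E(N)=\max_{d\ge1}\min\{\mathcal B(d),\mathcal V(d)/N\}.$$
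We use the following elementary properties:

- $\mathcal B$ is decreasing, and $\mathcal B(d)\lesssim\mathcal B(2d)$.
- $\mathcal V(d)/d^2$ is nonincreasing and at most one.
- $\mathcal V(d)/d^{1-2\beta}$ is nondecreasing.
- $\mathcal V(d)\ge d^{2r+1}\mathcal B(d)\log2$.

### 2.2 Kernel Method

Let $K$ be a Mercer kernel with infinitely many positive eigenvalues, and let $L_K$ be its integral operator. Put $\Phi=L_K^{1/2}X$. Every $f\in\mathcal H_K$ equals $L_K^{1/2}g$ for some $g$ with $\|g\|_{\mathcal L_2}=\|f\|_K$, and then $\langle X,f\rangle=\langle\Phi,g\rangle$.

The kernel matrix has entries $\mathbb K^c_{ik}=\langle\Phi_i,\Phi_k\rangle$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\mathbb E[\Phi\otimes\Phi]$, and $\hat s_1\ge\hat s_2\ge\cdots$ those of $\mathbb K^c/n$. For centered $X$ with covariance function $C$, the $s_\ell$ are the eigenvalues of $K^{1/2}CK^{1/2}$.

### 2.3 Randomized Sketches and Estimation

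An *$N$-bit sketch* is a measurable map $\mathsf S=\mathsf S(X_1,\dots,X_n,\omega)\in\{0,1\}^N$. The seed $\omega$ is independent of the data. An *estimator* is a function of $(\mathbf y,\mathbb Z,\mathsf S,\omega)$. The seed is not counted in $N$.

We construct our sketch for $N\ge n$. If $N<n$, we apply it to the first $N$ observations.

**Levels.** Fix a large constant $\kappa$. Let $D$ be the largest power of two such that
$$D^{2r}\le n/t\qquad\text{and}\qquad\kappa^2\mathcal V(D)\le N\mathcal B(D).\tag{2.1}$$
For $j\ge0$ with $d_j=2^j<D$, let $P_j$ project onto the eigenvectors of $\mathbb K^c$ with indices $d_j,\dots,2d_j-1$. Put $P=\sum_jP_j$. With $\nu=\frac12\min\{1,2r-1,|1-2\beta|\}$, set
$$\mu_j=d_j^{-2r}+\frac{d_j}n,\qquad N_j=\frac{1-2^{-\nu}}2\Big\{d_j^{-\nu}+\Big(\frac{d_j}D\Big)^{\nu}\Big\}N,\qquad b_j=\Big\lceil\frac{\kappa d_j}{\mu_j}\Big\rceil,\qquad k_j=\Big\lfloor\frac{N_j}{2b_j}\Big\rfloor .$$

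**Encoding.** At level $j$, draw $k_j$ independent probes $w$ uniformly from the unit sphere of the range of $P_j$. For each probe, take $2b_j$ fresh vectors $g_i\sim N(0,I_n)$ from the seed and store the signs of $g_i^Tw$. At most $\sum_jN_j\le N$ bits are stored.

**Decoding.** For each probe, compute
$$\hat w=\frac{\sqrt{\pi/2}}{b_j}\sum_{i\le b_j}\operatorname{sign}(g_i^Tw)\,g_i,$$
and compute $\hat w'$ in the same way from the other $b_j$ signs. Put
$$\hat P_j=\frac{d_j}{k_j}\sum_{a=1}^{k_j}\hat w_a\hat w_a'^T,\qquad\hat P=\sum_j\hat P_j.$$

**Estimation.** With $\tau=\kappa\{t/n+\mathcal B(D)\}^{1/2}$, solve the convex program
$$\hat\gamma\in\arg\min\Big\{\|\gamma\|_1:\ \big\|n^{-1}\mathbb Z^T(I-\hat P)(\mathbf y-\mathbb Z\gamma)\big\|_{\mathcal U}\le\tau\Big\}.\tag{2.2}$$
Set $\hat\gamma=0$ if the program is infeasible. All steps take time polynomial in $n$, $p$ and $N$.

The matrix $\hat P$ can be very far from $P$ in norm. It is unbiased for $P$, however, and (2.2) uses it only through bilinear forms in the data. Ignoring the eigenvectors beyond index $d$ costs a squared bias $\mathcal B(d)$. Encoding those near index $d$ costs a variance $\mathcal V(d)/N$.

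## 3. Main Results: Minimax Rates

### 3.1 Upper Bounds

Write $\Pi=\mathbb E[\mathbf Z\mid X]$ and $\tilde{\mathbf Z}=\mathbf Z-\Pi$. Fix $M\ge2$, $r>1/2$ and $\beta\in[0,r]$.

**Condition A** (Eigenvalues). The matrix $\Gamma=\mathbb E[\tilde{\mathbf Z}\tilde{\mathbf Z}^T]$ satisfies $\Gamma\succeq M^{-1}I$.

**Condition B** (Design). The vector $\Pi$ is $M$-sub-Gaussian, and so is $\tilde{\mathbf Z}$ conditionally on $X$. For each $l\le p$ and $d\ge1$ there is $h\in\mathcal H_K$ with
$$\|h\|_K\le Md^{r-\beta},\qquad\|\Pi_l-\langle X,h\rangle\|_{\psi_2}\le Md^{-\beta}.\tag{3.1}$$

**Condition C** (Light tails). The variable $\|\Phi\|_{\mathcal L_2}$ has $\psi_2$-norm at most $M$.

**Condition D** (Entropy). $s_\ell\le M\ell^{-2r}$ for all $\ell$.

For $\beta=0$, (3.1) imposes nothing further. For $\beta=r$, it holds when each $\Pi_l$ is a linear functional of $X$ whose slope has $K$-norm at most $M$. For Gaussian $X$ with $s_\ell\asymp\ell^{-2r}$, it holds when the $\Pi_l$ are linear in the standardized principal scores of $\Phi$, with coefficients in a Sobolev ball of order $\beta$.

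These conditions parallel those of Lv, He and Wang. We use the conditional mean in place of their linear projection, and sub-Gaussian vectors in place of their bounded coordinates.

Let $\mathcal M$ be the class of models (1.1) that satisfy Conditions A–D and $\|f^*\|_K\le1$. Put $\bar n=n\wedge N$. We let $\bar n\to\infty$ and assume, for some fixed $c_0>0$, that
$$p\ge\bar n,\qquad\log p=\bar n^{o(1)},\qquad1\le p_0\le\bar n^{1-c_0}.\tag{3.2}$$

**Theorem 1.** *Assume (3.2) and $\beta\ne1/2$. For every $\alpha\in(0,1)$ there are constants $\kappa$ and $C_\alpha$ such that, for all large $\bar n$ and every model in $\mathcal M$, the $N$-bit procedure of Section 2.3 satisfies*
$$\|\hat\gamma-\gamma^*\|^2\le C_\alpha\Big\{\frac{p_0\log p}{n\wedge N}+\mathcal E(N)\Big\}$$
*with probability at least $1-\alpha$.*

### 3.2 Lower Bounds

**Theorem 2.** *Assume (3.2), and let $\bar n$ be large.*

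*(i) For every $N$-bit sketch and every estimator $\hat\gamma$, there is a model in $\mathcal M$ under which, with probability at least $1/2$,*
$$\|\hat\gamma-\gamma^*\|^2\gtrsim\frac{p_0\log p}{n\wedge N}+\mathcal E(N).$$
*If $N\ge n$, this remains true when the sketch may also depend on $\mathbb Z$.*

*(ii) For every $N$-bit sketch and every estimator $\hat f$, there is a model in $\mathcal M$ under which $\mathbb E_X\langle X,\hat f-f^*\rangle^2\gtrsim N^{-r/(r+1)}$ with probability at least $1/2$.*

Thus (1.2) is the minimax rate in probability for $\beta\ne1/2$, including its logarithmic factors. By part (ii), estimating the slope at the rate $n^{-2r/(2r+1)}$ takes at least order $d_n$ bits per curve. The next section shows that the scalar coefficients behave differently.

## 4. Randomized Sketches: Size and Form

### 4.1 Choice of the Sketch Size

The solution of $\mathcal B(d)=t/n$ is
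$$d_*=\min\big\{(n/t)^{1/(2r)},\ (n/\log p)^{1/(2r+2\beta)}\big\}.$$

**Corollary 1.** *Assume (3.2) and $\beta\ne1/2$. The rate $p_0\log p/n$ is attainable in probability, uniformly over $\mathcal M$, if and only if $N/(nm_*)$ is bounded away from zero, where*
$$m_*=\begin{cases}1,&\beta>1/2,\\[2pt] \max\Big\{1,\ d_*^{1-2\beta}\,\dfrac{\log(1+d_*^{1+2\beta}/p_0)}{\log p}\Big\},&\beta<1/2.\end{cases}$$

*Proof.* The first term of (1.2) requires $N/n$ to be bounded away from zero. For $\beta>1/2$ we have $\sup_d\mathcal V(d)\lesssim p_0$, so nothing more is needed.

Now let $\beta<1/2$ and put $x=n\mathcal V(d_*)/(Nt)$. Since $\mathcal B$ decreases and $\mathcal V$ increases, $\mathcal E(N)\le(1\vee x)t/n$. Conversely, if $x\to\infty$ along a subsequence, then $d=d_*x^{-1/4}\ge1$ gives $\mathcal E(N)\ge\min(x^{r/2},x^{1/2})\,t/n$. ∎

Two examples, with $p$ polynomial in $n$, show the range of behavior.

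*Bounded $p_0$ and $\beta<1/2$.* Here $m_*\asymp(n/\log n)^{(1-2\beta)/(2r+2\beta)}$. This exceeds $d_n$ by a power of $n$ exactly when $\beta<1/(4r+4)$. A sketch with $d_n$ rows, stored at $O(\log n)$ bits per entry, is then too small for any estimator.

*$\beta=0$ and $p_0\asymp n^a$.* Up to logarithmic factors,
$$m_*=\begin{cases}n^{(1-a)/(2r)},&0\le a\le 1/(2r+1),\\ n^{(1-a)/r-a},&1/(2r+1)\le a\le1/(r+1),\\ 1,&1/(r+1)\le a<1.\end{cases}$$
The required size decreases as $p_0$ grows. It crosses the statistical dimension at $p_0\approx d_n$.

### 4.2 Choice of the Sketch Matrix

The size $m_*=1$ cannot be reached by multiplying $\mathbb K^c$ by a random matrix.

**Theorem 3.** *Let $1\le m\le n$, and let $\mathbb S\in\mathbb R^{m\times n}$ be independent of the data. For every function $\hat\gamma$ of $(\mathbf y,\mathbb Z,\mathbb S,\mathbb S\mathbb K^c)$ there is a model in $\mathcal M$ under which $\|\hat\gamma-\gamma^*\|^2\gtrsim\mathcal B(m)/m$ with probability at least $1/3$.*

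For $\beta=r$ and bounded $p_0$, a linear sketch therefore needs at least order $(n/\log p)^{1/(4r+1)}$ real numbers per curve. The sketch of Section 2.3 needs one bit per curve. We do not claim that the exponent in Theorem 3 is sharp.

## 5. Conclusion

Under Conditions A–D and (3.2), with $\beta\ne1/2$, we have found the minimax rate for the scalar coefficients of the PFLM as a function of the bits kept about the curves. The required size depends on how the scalar covariates depend on the curve, so it cannot be read from the kernel matrix alone.

The results concern the size of the stored summary. They do not reduce the time needed to form it, because our encoder uses leading eigenvectors of $\mathbb K^c$. The tuning uses $r$, $\beta$, $M$ and $p_0$. Adaptation to these quantities and the exact rate at $\beta=1/2$ remain open.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 1

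We may assume $N\ge n$. Put
$$\delta^2=t/n,\qquad\mathbb A=\mathbb Z/\sqrt n,\qquad\rho=(\mathbf y-\mathbb Z\gamma^*)/\sqrt n.$$
Fix data in the event of Lemma 2. Expectations below are over the seed, and implied constants do not depend on $\kappa$.

By (2.1), $\kappa^2D^{2r+1}\log2\le N$. Since $2r+1>2$, (3.2) then gives $D^2\log p\le N$ for large $n$. Also $b_j\le2\kappa d_j/\mu_j\le2\kappa d_j^{2r+1}$, while $N_j\gtrsim\kappa^2d_j^{2r+1}$. For large $\kappa$ we therefore have
$$k_j\ge1,\qquad k_jb_j\ge N_j/4,\qquad1/k_j\le8\kappa d_j/(\mu_jN_j).\tag{A.1}$$

Write $\hat w=w+e$ and $\hat w'=w+e'$. We have $\mathbb E[\operatorname{sign}(g^Tw)g\mid w]=\sqrt{2/\pi}\,w$, and multiplying by a sign does not change $|u^Tg|$. Hence, given the probes, all the vectors $e,e'$ at level $j$ are independent, centered and $Cb_j^{-1/2}$-sub-Gaussian. A probe is $Cd_j^{-1/2}$-sub-Gaussian. By Lemma 2(a),
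$$\|\hat w'^T\rho\|_{\psi_2}^2\lesssim\|P_j\rho\|^2/d_j+\|\rho\|^2/b_j\lesssim\mu_j/d_j.\tag{A.2}$$
Within one level we drop the index $j$ from $d,k,b,\mu$ and from the quantity $W_j$ of Lemma 2.

**Step 1: the estimating equation at $\gamma^*$.** Decompose $(\hat P_j-P_j)\rho=\zeta_1+\zeta_2$, where
$$\zeta_1=\frac dk\sum_a(\hat w_a'^T\rho)\,e_a,\qquad\zeta_2=\frac dk\sum_a(\hat w_a'^T\rho)\,w_a-P_j\rho.$$
Given all $w_a$ and $\hat w_a'$, the vector $\zeta_1$ is sub-Gaussian with squared parameter $Cd^2k^{-2}b^{-1}\sum_a(\hat w_a'^T\rho)^2$. Lemma 2(d) and (A.2) give
$$\mathbb E\|\mathbb A^T\zeta_1\|_{\mathcal U}^2\lesssim td\mu/(kb).$$

The vector $\zeta_2$ is centered and lies in the range of $P_j$. For every unit vector $u$,
$$\mathbb E(u^T\zeta_2)^2\le\frac{d^2}k\,\mathbb E\big[(u^Tw)^2(\hat w'^T\rho)^2\big]\lesssim\frac\mu k.$$
Choose a unit vector $u_0$ in the range of $P_j$ with $P_j\rho\in\mathbb Ru_0$. Every orthogonal map that fixes $u_0$ and each point of $\ker P_j$ also fixes $\rho$. It preserves the law of $(w,\hat w')$, and hence that of $\zeta_2$. Thus
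$$\zeta_2=(u_0^T\zeta_2)u_0+R\vartheta,$$
where $\vartheta$ is uniform on the unit sphere of a $(d-1)$-dimensional space, $R$ is independent of $\vartheta$, and $\mathbb ER^2\lesssim(d-1)\mu/k$. The last term is absent if $d=1$. Applying Lemma 2(d) to $u_0$ and to $\vartheta$ gives
$$\mathbb E\|\mathbb A^T\zeta_2\|_{\mathcal U}^2\lesssim W^2\mu/k.$$

Combining the two bounds with (A.1),
$$\mathbb E\|\mathbb A^T(\hat P_j-P_j)\rho\|_{\mathcal U}^2\lesssim\frac\kappa{N_j}\big\{\mathcal V(d_j)+td_j^{1-2r}+\delta^2d_j^2\log p\big\}.$$
We sum the square roots over $j$, treating the three terms separately.

- For the second term, $N_j\gtrsim Nd_j^{-\nu}$ gives a sum of order $\sqrt{\kappa t/N}\le\sqrt\kappa\,\delta$.
- For the third, $N_j\gtrsim N(d_j/D)^\nu$ gives order $\delta\sqrt{\kappa D^2\log p/N}\le\sqrt\kappa\,\delta$.
- For the first with $\beta<1/2$, use $\mathcal V(d_j)\le(d_j/D)^{1-2\beta}\mathcal V(D)$ and $N_j\gtrsim N(d_j/D)^\nu$. This gives order $\sqrt{\kappa\mathcal V(D)/N}$.
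- For the first with $\beta>1/2$, use $\mathcal V(d_j)\lesssim p_0d_j^{1-2\beta}\log(2d_j)$ and $N_j\gtrsim Nd_j^{-\nu}$. This gives order $\sqrt{\kappa p_0/N}$.

By Minkowski's inequality and (2.1),
$$\mathbb E\|\mathbb A^T(\hat P-P)\rho\|_{\mathcal U}^2\lesssim\kappa\{\delta^2+\mathcal B(D)\}=\tau^2/\kappa.\tag{A.3}$$

**Step 2: the Gram matrix.** At level $j$ put
$$G=\Big\|\mathbb A^T\Big(\frac dk\sum_aw_aw_a^T-P_j\Big)\mathbb A\Big\|_{\mathcal U},\qquad F^2=\sup_{v\in\mathcal U}\frac dk\sum_a(e_a^T\mathbb Av)^2,$$
and define $F'$ in the same way from the $e_a'$.

By Lemma 2, the set $\{P_j\mathbb A(v+v'):v,v'\in\mathcal U\}$ has radius $\lesssim1$ and Gaussian width $\lesssim W$. Polarization and fact (F2) of Appendix B give $\mathbb EG\lesssim W/\sqrt k+W^2/k$. Fact (F1), applied to the form $\sum_au_ae_a^T\mathbb Av$, gives $\mathbb EF^2\lesssim d(k+t)/(kb)$. The same holds for $F'$.

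By the Cauchy–Schwarz inequality,
$$\|\mathbb A^T(\hat P_j-P_j)\mathbb A\|_{\mathcal U}\le G+(F+F')\sqrt{C+G}+FF'.$$
Its expectation is thus $\lesssim x_j+x_j^2$, where
$$x_j^2=\frac{W^2}k+\frac{d(k+t)}{kb}\lesssim\frac{\kappa\,d^{2r}\mathcal V(d)}{N_j}+\frac{\kappa\,td\log p}{N_j}+\frac{\mu}\kappa.$$
The inequality uses (A.1), $\mu\ge d^{-2r}$ and $\mu\ge d/n$.

Since $\beta\le r$, (2.1) gives $d^{2r}\mathcal V(d)\le(d/D)D^{2r}\mathcal V(D)\le(d/D)N/\kappa^2$. Also $\sum_j\sqrt{\mu_j}\lesssim1$. Hence
$$\sum_jx_j\lesssim\kappa^{-1/2}+(\kappa\delta^2D\log p)^{1/2}.$$
The last term tends to zero by (3.2), because $\delta^2D\le\delta^{2-1/r}$. Therefore
$$\mathbb E\|\mathbb A^T(\hat P-P)\mathbb A\|_{\mathcal U}\lesssim\kappa^{-1/2}+o(1).\tag{A.4}$$

**Step 3: conclusion.** Take $\kappa$ large. By Lemma 2, (A.3), (A.4) and Markov's inequality, the following hold with probability at least $1-\alpha$. The vector $\gamma^*$ is feasible in (2.2). Moreover
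$$\hat\Gamma:=\mathbb A^T(I-\hat P)\mathbb A=\Gamma_1+R_1,\qquad\Gamma_1\succeq M^{-1}I,\qquad\|R_1\|_{\mathcal U}\le\frac1{18M}.$$

Let $\Delta=\hat\gamma-\gamma^*$. From $\|\hat\gamma\|_1\le\|\gamma^*\|_1$ we get $\|\Delta\|_1\le2\sqrt{p_0}\|\Delta\|$. Sort the coordinates of $\Delta$ by magnitude and split them into blocks of size $p_0$. The Euclidean norms of the blocks sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt{p_0}\le3\|\Delta\|$. Consequently
$$\frac{\|\Delta\|^2}{2M}\le\Delta^T\hat\Gamma\Delta\le3\|\Delta\|\,\|\hat\Gamma\Delta\|_{\mathcal U}\le6\tau\|\Delta\|,$$
so $\|\Delta\|\le12M\tau$.

Finally, $2D$ violates one of the inequalities in (2.1). If it violates the first, then $\mathcal B(D)\lesssim\delta^2$. If it violates the second, then $\mathcal B(D)\lesssim\mathcal B(2D)\le\kappa^2\mathcal E(N)$. In both cases $\tau^2\lesssim\kappa^4\{\delta^2+\mathcal E(N)\}$. ∎

### A.2 Proof of Theorem 2

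**The designs.** Let $(\theta^K_\ell,\phi_\ell)$ be the eigenpairs of $K$. For $\xi\sim N(0,I_d)$ put
$$X=d^{-r}\sum_{\ell\le d}(\theta^K_\ell)^{-1/2}\xi_\ell\phi_\ell.\tag{A.5}$$
Conditions C and D hold with $M=2$. For $a\in\mathbb R^d$ we have $a^T\xi=\langle X,f\rangle$ with $\|f\|_K=d^r\|a\|$.

In each design below, $\mathbf Z=\Pi+\eta$, where $\eta$ is centered Gaussian and independent of $\xi$, with $\frac12I\preceq\operatorname{Cov}\eta\preceq I$. Also $\operatorname{Cov}\Pi\preceq I$, and each $\Pi_l$ is a linear function of $\xi$ with variance at most $d^{-2\beta}$. Conditions A and B then hold with $M=2$. To check (3.1) at a scale $d'$, take $h=0$ if $d'\le d$ and the exact slope of $\Pi_l$ otherwise.

We use one further observation. If $V$ and $T$ are each independent of $u$, then
$$I(u;V,T)=I(u;V\mid T)\le I(u,T;V)=I(T;V\mid u).\tag{A.6}$$

**The term $t/\bar n$.** Draw $u\in\mathbb R^p$ from the prior of Lemma 3, padded with zeros. Take its dimension and sparsity to be the largest powers of two not exceeding $p$ and $p_0$. Then the quantity $H$ of Lemma 3 satisfies $H\asymp t$. Put $\lambda^2=H/(4\bar n)$, which is at most $1/16$ for large $\bar n$.

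Use (A.5) with $d=1$. Let $U,W\sim N(0,1)$ and $\eta'\sim N(0,I-\lambda^2uu^T)$ be independent, and set
$$\xi=0.6\,U+0.8\,W,\qquad\mathbf Z=\lambda uW+\eta',\qquad Y=c_\lambda U.$$
Gaussian regression gives
$$\mathbb E[U\mid\xi,\mathbf Z]=\frac{0.6\,(\xi-0.8\lambda u^T\mathbf Z)}{1-0.64\lambda^2},\qquad\operatorname{Var}(U\mid\xi,\mathbf Z)=\frac{0.64(1-\lambda^2)}{1-0.64\lambda^2}.$$
Choose $c_\lambda>0$ so that the error variance is one. The model then lies in $\mathcal M$, with $\|f^*\|_K\le0.8$ and $\gamma^*=-c'\lambda u$. The number $c'\ge0.6$ does not depend on $u$.

Both $\mathbb Z$ and $T=(\mathbf y,\omega,\mathsf S)$ are independent of $u$. Given $u$, only $\mathbb Zu$ carries information about $T$, and it does so through $\mathbf W=(W_1,\dots,W_n)$. Since $\mathbf W$ is independent of $(\mathbf y,\omega)$, we have $I(\mathbf W;T)\le N$. By (A.6) and (F3),
$$I(u;\mathbb Z,T)\le\lambda^2N.$$
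Even with all curves included in $T$, the same information is at most $I(\mathbf W;\mathbb Zu\mid u)=-\frac n2\log(1-\lambda^2)\le\lambda^2n$. Lemma 3(a) now gives a squared error $\gtrsim\lambda^2\asymp t/\bar n$ with probability at least $1/2$. For $N\ge n$ only the full-data bound is needed, so the sketch may depend on $\mathbb Z$.

**The term $\mathcal E(N)$.** We may assume $\mathcal E(N)>2^{20}t/\bar n$. Round a maximizer in the definition of $\mathcal E(N)$ down to a power of two, $d$. This loses at most a factor of four. From $\mathcal V(d)\le d^2$ we get $d\ge512$. From $d^{-2r}>t/\bar n$ we get $dp_0\le\bar n\le p$.

Take $d$ disjoint groups of covariates, each of size $g=\min\{p_0,\lfloor d^{2\beta}\rfloor\}$. With $\eta\sim N(0,I_p)$, put $Z_l=d^{-\beta}\xi_\ell+\eta_l$ for $l$ in group $\ell$, and $Z_l=\eta_l$ outside the groups. Let $\theta^2=gd^{-2\beta}$, so that $(q_d\wedge1)/2\le\theta^2\le1$.

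Let $\bar Z_\ell$ be $g^{-1/2}$ times the sum of the covariates in group $\ell$, and define
$$W=\sqrt{1+\theta^2}\,\xi-\frac{\theta}{\sqrt{1+\theta^2}}\,\bar Z.$$
A covariance calculation shows that $W\sim N(0,I_d)$ and that $W$ is independent of $\mathbf Z$.

Let $k$ be the largest power of two not exceeding $\min\{d/512,\,p_0/g\}$. Draw $u\in\mathbb R^d$ from the prior of Lemma 3 and set
$$Y=\lambda u^TW+\varepsilon,\qquad\lambda^2=\min\{d^{-2r}/2,\ dH/(4N)\}.$$
This is a model in $\mathcal M$. Its vector $\gamma^*$ has $kg\le p_0$ nonzero entries, and the map $u\mapsto\gamma^*$ is $\lambda\theta/\sqrt{1+\theta^2}$ times a linear isometry.

Let $\mathbb W$ have rows $W_i^T$, and let $T=(\mathbb Z,\omega,\mathsf S)$. Then $I(\mathbb W;T)\le N$, even if $\mathsf S$ depends on $\mathbb Z$. Both $T$ and $\mathbf y$ are independent of $u$. By (A.6), (F3) and Lemma 3(b),
$$I(u;\mathbf y,T)\le\lambda^2I(\mathbb Wu;T\mid u)\le\lambda^2N/d\le H/4.$$
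Lemma 3(a) gives $\|\hat\gamma-\gamma^*\|^2\ge\lambda^2\theta^2/8$ with probability at least $1/2$.

It remains to check that $\theta^2H\gtrsim q_d\log(1+d/q_d)$.

- If $q_d\le1$, then $\theta^2=q_d$ and $k=1$. The claim follows from $d/q_d\le d^{1+2\beta}$.
- If $q_d>1$, then $\theta^2\ge1/2$ and $k\asymp d\wedge q_d$. The claim follows from the formula for $H$.

Hence $\lambda^2\theta^2\gtrsim\min\{\mathcal B(d),\mathcal V(d)/N\}\gtrsim\mathcal E(N)$. In both constructions, a probability bound that holds on average over $u$ holds for some $u$. This proves (i).

**The slope.** Repeat the last argument with $\mathbf Z$ independent of $X$, $W=\xi$, $\gamma^*=0$ and $k=d/512$. It gives a prediction error $\gtrsim\lambda^2\asymp\min\{d^{-2r},d^2/N\}$. Taking $d\asymp N^{1/(2r+2)}$ proves (ii). ∎

### A.3 Proof of Theorem 3

Use (A.5) with $d=100m$. For a small constant $c_1$, put $\theta=c_1\sqrt{q_d\wedge1}$ and $\sigma=c_1d^{-r-1/2}$. Fix $h\in\mathbb R^d$ with $\|h\|=\theta$. With $\eta\sim N(0,I_p)$, let $Z_l=h^T\xi/\sqrt{p_0}+\eta_l$ for $l\le p_0$, and $Z_l=\eta_l$ otherwise. Set
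$$\bar Z=p_0^{-1/2}\sum_{l\le p_0}Z_l=h^T\xi+\bar\eta,\qquad Y=a^T\xi+\gamma\bar Z+\varepsilon.$$
Take independent priors $a\sim N(0,\sigma^2I_d)$ and $\gamma\sim N(0,1)$. By Markov's inequality, the model lies in $\mathcal M$ except with prior probability $c_1^2$. The components of $\mathbf Z$ orthogonal to $\bar Z$ are independent noise. It therefore suffices to bound the error for the scalar $\gamma$.

Given the parameters, the observations are independent copies of a centered Gaussian vector, so their law is invariant under rotations of $\mathbb R^n$. We may thus assume that $\mathbb S$ vanishes outside its first $m$ columns.

Let $V$ be the span of the score vectors $\xi_1,\dots,\xi_m$ of the first $m$ observations. Subscripts $V$ and $\perp$ denote projections onto $V$ and its complement. We give the estimator $O=(\xi_{i,V},\bar Z_i,Y_i)_{i\le n}$, which together with $\mathbb S$ determines $\mathbb S\mathbb K^c$.

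The law of $(\xi_{i,V},\bar Z_i)_{i\le n}$ does not involve $(a,\gamma)$. Put $c=a_\perp^Th_\perp/(1+\|h_\perp\|^2)$. Given these variables and the parameters, the $Y_i$ are independent. For $i>m$,
$$Y_i\sim N\big((a_V-ch_V)^T\xi_{i,V}+(\gamma+c)\bar Z_i,\ \ 1+\|a_\perp\|^2-c^2(1+\|h_\perp\|^2)\big).$$
This law is unchanged by the involution
$$\iota:(a_V,a_\perp,\gamma)\mapsto(a_V-2ch_V,\,-a_\perp,\,\gamma+2c).$$
For $i\le m$, the involution shifts the mean of $Y_i$ by $2c\bar\eta_i$.

Now $a_\perp$ is symmetric and $\mathbb Ec^2\le\sigma^2\theta^2$. Conditioning on $a_\perp$, the Kullback–Leibler divergence between the laws of $((a,\gamma),O)$ and $(\iota(a,\gamma),O)$ is at most
$$2\,\mathbb Ec^2\,(\theta^2/\sigma^2+1+m)\le6c_1^4.$$
For small $c_1$ their total variation distance is at most $0.01$.

Since $\mathbb E\|h_V\|^2=\theta^2/100$, there is an absolute constant $c_2>0$ such that $|c|\ge x:=c_2\sigma\theta$ with probability at least $0.9$. On that event, an estimate cannot be at distance less than $x$ from both $\gamma$ and $\gamma+2c$. The probabilities of these two events differ by at most $0.01$, so the first is at most $0.56$.

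Hence some model in $\mathcal M$ has error at least $x$ with probability at least $0.44-c_1^2\ge1/3$. Finally, $x^2\asymp\mathcal B(m)/m$. ∎

## Appendix B. Auxiliary Lemmas

We use basic properties of sub-Gaussian variables (Vershynin, 2018, Chapters 2–4) and three standard facts.

**(F1)** Let $L(v,u)$ be a random bilinear form. Suppose $\|L(v,u)\|_{\psi_2}\le\sigma$ for all $v\in\mathcal U$ and all unit $u$ in a $k$-dimensional space. Then $\sup|L|\lesssim\sigma\sqrt{t+k+x}$ with probability at least $1-e^{-x}$. The same holds for $u\in\mathcal U$ with $k=t$. This follows from a union bound over $1/4$-nets on each support.

**(F2)** (Dirksen, 2015, Theorem 5.5; Vershynin, 2018, Section 9.1.) Let $a_1,\dots,a_k$ be independent, isotropic, $C$-sub-Gaussian vectors. Let $\mathcal T$ be a set of radius $R$ and width $W=\mathbb E\sup_{x\in\mathcal T}|g^Tx|$, where $g$ is standard Gaussian. Then
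$$\mathbb E\sup_{x\in\mathcal T}\Big|\frac1k\sum_i(a_i^Tx)^2-\|x\|^2\Big|\lesssim\frac{RW}{\sqrt k}+\frac{W^2}k.$$

**(F3)** (Gaussian strong data processing; Erkip and Cover, 1998.) Let $U,U'\sim N(0,I_n)$, with $U'$ independent of $(U,T)$, and let $V=\varrho U+\sqrt{1-\varrho^2}\,U'$. Then $I(V;T)\le\varrho^2I(U;T)$. Indeed, the conditional entropy power inequality gives
$$I(V;T)\le-\frac n2\log\big(1-\varrho^2+\varrho^2e^{-2I(U;T)/n}\big),$$
and the claim follows from concavity of the logarithm.

**Lemma 1.** *If $\|\zeta_l\|_{\psi_2}\le\sigma_l\le\sigma$ for all $l$ and $\sum_l\sigma_l^2\le S$, then*
$$\mathbb E\|\zeta\|_{\mathcal U}^2\le3p_0\sigma^2\log\{1+S/(p_0\sigma^2)\}.$$

*Proof.* For $x\ge0$ we have $\|\zeta\|_{\mathcal U}^2\le p_0x+\sum_l(\zeta_l^2-x)_+$ and $\mathbb E(\zeta_l^2-x)_+\le2\sigma_l^2e^{-x/\sigma^2}$. Take $x=\sigma^2\log\{1+S/(p_0\sigma^2)\}$ and use $y/(1+y)\le\log(1+y)$. ∎

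**Lemma 2.** *In the setting of Appendix A.1, put $W_j^2=\mathcal V(d_j)/d_j+\delta^2d_j\log p$. With probability $1-o(1)$, uniformly over $\mathcal M$, the following hold for all levels $j$.*

*(a) $\sup_{v\in\mathcal U}\|\mathbb Av\|\lesssim1$, $\|\rho\|\lesssim1$ and $\|P_j\rho\|^2\lesssim\mu_j$.*

*(b) $\|\mathbb A^T(I-P)\rho\|_{\mathcal U}^2\lesssim\delta^2+\mathcal B(D)$.*

*(c) $\mathbb A^T(I-P)\mathbb A=\Gamma_1+R$, with $\Gamma_1\succeq\Gamma$ and $\|R\|_{\mathcal U}=o(1)$.*

*(d) With the data held fixed, every $\sigma$-sub-Gaussian vector $\zeta\in\mathbb R^n$ satisfies $\mathbb E\|\mathbb A^T\zeta\|_{\mathcal U}^2\lesssim\sigma^2t$ and $\mathbb E\|\mathbb A^TP_j\zeta\|_{\mathcal U}^2\lesssim\sigma^2W_j^2$.*

*Proof.* Write $\mathbb A=\mathbb A_0+\tilde{\mathbb A}$, following $\mathbf Z=\Pi+\tilde{\mathbf Z}$. Write $\rho=\mathbf f+\boldsymbol\varepsilon$ for the functional and noise parts, each divided by $\sqrt n$. Let $Q_d$ project onto the eigenvectors of $\mathbb K^c$ with index at least $d$, so that $I-P=Q_D$. Below, $d\le D\le n^{1/(2r)}$ ranges over powers of two, and each bound holds with probability $1-o(1)$.

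*Submatrices.* The empirical second moment of a variable with $\psi_2$-norm $\sigma$ exceeds $x\sigma^2$ with probability at most $(2e^{-x})^n$. A union bound over supports and nets then shows that all submatrices of $\mathbb A$ and $\mathbb A_0$ with $s=\lceil n/\log p\rceil\ge p_0$ columns have operator norm $\lesssim1$.

*Eigenvalues.* Let $\Phi^{>}$ be the component of $\Phi$ orthogonal to the first $\lfloor d/2\rfloor$ population eigenfunctions. Ky Fan's inequality gives
$$\frac d2\,\hat s_d\le\frac1n\sum_i\|\Phi_i^{>}\|^2.$$
The summands have mean $\lesssim d^{1-2r}$, and by Condition C they are all $\lesssim\log n$. Since $nd^{1-2r}\ge n^{1/(2r)}$, Chernoff's bound for the truncated summands yields $\hat s_d\lesssim d^{-2r}$.

For $h\in\mathcal H_K$ and $\mathbf h=n^{-1/2}(\langle X_i,h\rangle)_{i\le n}$, it follows that
$$\|Q_d\mathbf h\|\le\hat s_d^{1/2}\|h\|_K\lesssim d^{-r}\|h\|_K.\tag{B.1}$$
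Apply (B.1) to the function $h$ in (3.1), and the second moment bound to the remainder. This shows that every column of $Q_d\mathbb A_0$ has norm $\lesssim d^{-\beta}$.

*Part (a).* The first bound is the submatrix bound. The others follow from (B.1), $\|\boldsymbol\varepsilon\|\lesssim1$ and $\|P_j\boldsymbol\varepsilon\|^2\lesssim(d_j+\log n)/n$, because $\log n/n\le\delta^2\le d_j^{-2r}$.

*Part (b).* Given the design, the coordinates of $\mathbb A^TQ_D\boldsymbol\varepsilon$ have $\psi_2$-norm $\lesssim n^{-1/2}$. Given the curves, so do those of $\tilde{\mathbb A}^TQ_D\mathbf f$. Both vectors therefore have $\mathcal U$-norm $\lesssim\delta$. For $v\in\mathcal U$,
$$|v^T\mathbb A_0^TQ_D\mathbf f|\le\|Q_D\mathbb A_0v\|\,\|Q_D\mathbf f\|\lesssim\min\{1,\sqrt{p_0}D^{-\beta}\}\,D^{-r}=\mathcal B(D)^{1/2}.$$

*Part (c).* Take $\Gamma_1=\Gamma+\mathbb A_0^TQ_D\mathbb A_0$, so that
$$R=(\tilde{\mathbb A}^T\tilde{\mathbb A}-\Gamma)-\tilde{\mathbb A}^TP\tilde{\mathbb A}+\mathbb A_0^TQ_D\tilde{\mathbb A}+\tilde{\mathbb A}^TQ_D\mathbb A_0.$$
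The first term has $\mathcal U$-norm $\lesssim\delta$, by Bernstein's inequality on nets. Conditionally on the curves, (F1) bounds the second by $C(t+D)/n$ and the last two by $C\delta$.

*Part (d).* The first bound follows from Lemma 1, since the columns of $\mathbb A$ have bounded norm. For the second, put $d=d_j$ and let $\sigma_l$ be the norm of column $l$ of $P_j\mathbb A$. Conditionally on the curves, a net bound shows that all columns of $P_j\tilde{\mathbb A}$ have squared norm $\lesssim(d+\log p)/n$. Hence
$$\sigma_l^2\lesssim d^{-2\beta}+d\log p/n.$$
Because $P_j$ has rank $d$, the submatrix bound shows that the $s$ largest $\sigma_l^2$ sum to at most $Cd$. All the others are then at most $Cd/s\le Cd\log p/n$.

Apply Lemma 1 to the two groups of coordinates separately. The function $\psi(x)=x\log(1+d/x)$ is increasing and subadditive. Up to the factor $\sigma^2$ and a constant, the first group contributes
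$$\psi(q_d+\delta^2d)\le\psi(q_d)+\psi(\delta^2d)\lesssim\mathcal V(d)/d+\delta^2d\log p,$$
and the second contributes $\delta^2d\log p$. ∎

**Lemma 3.** *Let $k$ and $d$ be powers of two with $k\le d/512$. Split $\{1,\dots,d\}$ into $k$ equal blocks. Let $u\in\mathbb R^d$ have one entry $\pm k^{-1/2}$ in each block, with all positions and signs independent and uniform. Put $H=\frac k2\log\frac d{2k}$.*

*(a) If $I(u;O)\le H/4$, then every function $\hat u$ of $O$ satisfies $\mathbb P(\|\hat u-u\|\ge1/2)\ge1/2$.*

*(b) If $\mathbb W$ is an $n\times d$ standard Gaussian matrix and $(\mathbb W,T)$ is independent of $u$, then $I(\mathbb Wu;T\mid u)\le I(\mathbb W;T)/d$.*

*Proof.* Two possible values of $u$ in the same open ball of radius $1/2$ agree on more than $k/2$ blocks. Such a ball therefore has probability at most $2^k\{k/(2d)\}^{k/2}=e^{-H}$. Fano's inequality for balls (Duchi and Wainwright, 2013) bounds the probability of $\|\hat u-u\|<1/2$ by $\{I(u;O)+\log2\}/H$. Since $H\ge4\log2$, (a) follows.

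For (b), shift all blocks cyclically by a common amount, and multiply the blocks by the signs in one row of a $k\times k$ Hadamard matrix. Each of these $d$ maps preserves the law of $u$. Together they send any value of $u$ to an orthonormal basis $u^1,\dots,u^d$. The vectors $\mathbb Wu^i$ are independent, so $\sum_iI(\mathbb Wu^i;T)\le I(\mathbb W;T)$. Averaging over $u$ proves (b). ∎
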